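# A short proof of the minimax rates for treatment effects in balanced experiments with outcomes missing at random

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the minimax theorems of CausalSmith [2026] for the average treatment effect in a balanced randomized experiment with a binary surrogate and a binary outcome that is missing at random. For every sample size $n\ge1$, bound $d\ge1$ on the number of baseline categories, and cellwise arrival floor $q\in[1/2,1]$, the minimax squared-error risk is within universal constants of

$$\frac1n+(1-q)^2\min\left\{1,\left[\frac{d}{n\log(e+n)}\right]^2\right\}.$$

At each fixed noncoverage level $\alpha\in(0,1/2)$, the optimal worst-law expected length of an honest interval has the order of the square root of this quantity. The upper bound follows from a Gaussian identity, which gives one imputation formula for all cells without sample splitting. The lower bound follows from a contour shift applied to one explicit pair of priors, valid for all these $n,d,q$. Neither argument uses polynomial approximation or moment matching.

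## 1 Introduction

This paper concerns a trial in which a fair coin assigns treatment and some primary outcomes never arrive. Arrival is missing at random given a baseline category, the treatment, and a surrogate. Its probability is at least $q\ge1/2$ in every occupied cell. With many baseline categories, a cell can contain missing outcomes and no arrived outcome from which to impute them.

CausalSmith [2026, Theorems 1–2] determined the resulting minimax risk and honest interval length up to constants. We prove both results again, with the same model, parameter range, and uniformity. They appear here as Theorems 1 and 2. The rates belong to that paper, and our contribution is the proof.

The upper bound imputes each missing outcome by its cell's arrived mean, multiplied by $1-b_N$, where $N$ is the number of arrivals in the cell. Write $\ell=\log(e+n)$. A Gaussian calculation gives weights with $b_0=1$, $|b_k|\lesssim n^{1/4}/(k+1)$, and

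$$\lambda\,E\,b_N=\frac2\ell\left(1-\cos\sqrt{\ell\lambda}\right),\qquad N\sim\mathrm{Poisson}(\lambda).$$

The right side is at most $4/\ell$ at every intensity. This yields the logarithmic gain in bias without classifying cells as light or heavy.

The lower bound gives each cell an arrived mass proportional to $1+\xi^2$ and a sign whose conditional mean is $\pm\cos5\xi$. The probability of any sample event is holomorphic in $\xi$ on a wide strip, so it barely responds to this oscillation. The cell's contribution to the treatment effect has a pole at $\xi=i$, with residue proportional to $1-q$, so it does respond.

The main text covers related work, the model, the results, and their implications and limitations. Appendices A–C contain the complete proofs.

## 2 Related work

The closest work is CausalSmith [2026], which contains the only earlier proof of these theorems known to us. Its estimator has three branches. The principal branch splits a capped Poisson sample into four streams, uses pilot counts to choose between a Chebyshev correction and a ratio, and averages out the randomization. Its converse combines interpolation weights, paired labels, a Taylor expansion of eight-coordinate Poisson likelihoods, and a transfer to fixed sample size. Small samples and the parametric term receive separate treatment. The proof below needs none of these constructions.

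We keep four ideas from that paper: weighting the correction by missing-outcome counts, normalizing priors with a filler label, building an interval from a risk bound, and deducing length bounds from separated priors.

For discrete confounding with fixed positivity and $d\lesssim n\log n$, Zeng et al. [2024, Theorem 2] prove the lower bound $n^{-1}+(d/(n\log n))^2$ by moment matching. They move cell probabilities along a line on which the target has a nearby pole, as we do. Tan and Syrgkanis [2026, Section 6.2] report a matching polynomial-and-ratio estimator. These arguments follow the methods of Jiao et al. [2015] and Wu and Yang [2016].

Our analytic tools also have precedents. Valiant and Valiant [2011] build linear estimators using Fourier analysis in the square root of a Poisson intensity, where Hermite polynomials arise. Orlitsky et al. [2016] use explicit smoothed count weights to predict unseen species. Polyanskiy and Wu [2019] study bounded count weights and Poisson mixtures by complex analysis. High-frequency perturbations are standard in deconvolution lower bounds [Fan, 1991].

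The Gaussian identity in Lemma 1 is a case of the classical Poisson-mixture representation of a noncentral chi-square law. The density in Lemma 2 is the Jackson kernel. Inequality (3), which we prove directly, is a special case of Dümbgen and Wellner [2020, Theorem 1].

## 3 Setup and statistical criteria

Fix integers $n,d\ge1$ and $q\in[1/2,1]$. A full-data law $P$ describes a baseline label $X\in\{0,\dots,d-1\}$ and binary variables $S(0),S(1),Y(0),Y(1),A,S,Y,R$. Here $A$ is treatment, $S$ the surrogate, $Y$ the outcome, and $R$ the arrival indicator. A *cell* is a value of $(X,A,S)$.

**Definition 1 (Law class).** The class $\mathcal M(d,q)$ consists of the laws satisfying:

1. $A$ is independent of $(X,S(0),S(1),Y(0),Y(1))$, and $P(A=1)=1/2$;
2. $(S,Y)=(S(A),Y(A))$;
3. $R$ and $Y$ are conditionally independent given $(X,A,S)$;
4. $P(R=1\mid X,A,S)\ge q$ in every cell of positive probability.

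We observe $n$ independent copies of $O=(X,A,S,R,RY)$, whose law is $P_O$. The target is $\tau(P)=E_P[Y(1)-Y(0)]$.

**Definition 2 (Criteria).** A data-dependent closed interval $I\subseteq[-1,1]$ is *honest* if it contains $\tau(P)$ with probability at least $1-\alpha$ under every $P\in\mathcal M(d,q)$. Set

$$R^*_{n,d,q}=\inf_T\sup_{P\in\mathcal M(d,q)}E_P(T-\tau(P))^2,\qquad L^*_{n,d,q,\alpha}=\inf_{I\text{ honest}}\ \sup_{P\in\mathcal M(d,q)}E_P\,\mathrm{length}(I),$$

where $T$ ranges over estimators with values in $[-1,1]$.

**Definition 3 (Benchmark).** Write

$$\delta=1-q,\qquad \ell=\log(e+n),\qquad g=\delta\min\left\{1,\frac d{n\ell}\right\},\qquad r=\frac1n+g^2 .$$

We use the elementary bounds $1\le\ell\le2n$ and $n\le e^\ell\le4n$.

## 4 Minimax estimation and honest inference

**Algorithm 1 (Weighted imputation estimator).**

1. Let $Z$ be standard normal and $\omega=\sqrt{\ell/2}$. For integers $k\ge0$, set
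$$c_k=e^{\omega^2/2}\,\frac{E[Z^{2k}\cos\omega Z]}{E[Z^{2k}]},\qquad b_k=\frac{1-c_{k+1}}{\omega^2(k+1)} .$$

2. In cell $j$, let $N_j$ and $M_j$ count the arrived and missing outcomes. Let $\bar Y_j$ be the mean of the arrived outcomes, with $\bar Y_j=0$ if $N_j=0$.

3. For each arm $a\in\{0,1\}$, sum over its $2d$ cells to form
$$U_a=\sum_jN_j\bar Y_j,\qquad K_a=\sum_jM_j,\qquad V_a=\sum_jM_j\bar Y_j\,(1-b_{N_j}).$$
Let $\widetilde V_a$ be the projection of $V_a$ onto $[0,K_a]$.

4. Output $\hat\tau$, the projection of $\frac2n(U_1+\widetilde V_1-U_0-\widetilde V_0)$ onto $[-1,1]$.

**Theorem 1 (Minimax risk).** There are universal constants $0<c<C<\infty$ such that, for all $n,d\ge1$ and $q\in[1/2,1]$,
$$c\,r\le R^*_{n,d,q}\le C\,r .$$
The estimator $\hat\tau$ attains the upper bound with $C=170^2$.

**Theorem 2 (Honest length).** For each $\alpha\in(0,1/2)$ there are constants $0<c_\alpha<C_\alpha<\infty$, depending only on $\alpha$, such that, for all $n,d\ge1$ and $q\in[1/2,1]$,
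$$c_\alpha\sqrt r\le L^*_{n,d,q,\alpha}\le C_\alpha\sqrt r .$$
The interval with center $\hat\tau$ and radius $170\sqrt{r/\alpha}$, intersected with $[-1,1]$, is honest and attains the upper bound.

An accurate estimator yields a short honest interval. It therefore suffices to bound the risk from above and the length from below.

## 5 Statistical implications

The estimator takes neither $d$ nor $q$ as an input, since empty cells contribute nothing to its sums. One procedure thus attains the minimax order simultaneously for all $d\ge1$ and $q\in[1/2,1]$. When no outcome is missing, it is the projected allocation-weighted contrast.

The weights are explicit. Differentiating $E\cos\omega Z=e^{-\omega^2/2}$ gives $c_k=\mathrm{He}_{2k}(\omega)/\mathrm{He}_{2k}(0)$, where $\mathrm{He}_k$ is the probabilists' Hermite polynomial. After the occupied cells are tabulated, the Hermite recurrence computes $\hat\tau$ in $O(n)$ arithmetic operations.

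The lower bounds use only laws with a constant surrogate, as do those of CausalSmith [2026]. They therefore also hold when no surrogate is recorded.

## 6 Limitations and future work

We do not treat arrival floors below one half or unbalanced assignment. The interval radius still requires $d$ and $q$. The risk constant $170^2$ is much smaller than the one exhibited in CausalSmith [2026], which exceeds $4e^{128}$, but the interval remains conservative. We have not optimized constants or studied numerical performance.

# Appendices

## A Identification and estimation bounds

### A.1 Identification

Fix $P\in\mathcal M(d,q)$ and an arm $a$. Sums in this appendix run over the at most $2d$ cells of that arm with positive probability. Put

$$\lambda_j=nP(\text{cell }j,R=1)>0,\qquad \nu_j=nP(\text{cell }j,R=0),\qquad \mu_j=P(Y=1\mid\text{cell }j),$$

and let $v=\sum_j\nu_j\mu_j$. The arrival floor and balanced assignment give

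$$\frac{\nu_j}{\lambda_j}\le\frac\delta q\le2\delta\le1,\qquad 0\le v\le EK_a=\sum_j\nu_j\le\frac{\delta n}2 .\tag{1}$$

Because outcomes are missing at random, arrived outcomes in cell $j$ also have mean $\mu_j$. Randomization and consistency then give

$$\frac n2\,EY(a)=nP(A=a,Y=1)=\sum_j(\lambda_j+\nu_j)\mu_j=EU_a+v.\tag{2}$$

### A.2 Uniform estimation control

**Lemma 1 (Count weights).** We have $b_0=1$ and $b_k^2\le32\sqrt n/\{\ell(k+1)^2\}$. If $N\sim\mathrm{Poisson}(\lambda)$, then $0\le\lambda\,E\,b_N\le4/\ell$.

*Proof.* The identity $E\cos\omega Z=e^{-\omega^2/2}$ and its second derivative give $c_0=1$ and $c_1=1-\omega^2$. Hence $b_0=1$. The definition gives $|c_k|\le e^{\ell/4}$, so $|b_k|\le4e^{\ell/4}/\{\ell(k+1)\}$. Squaring and using $e^\ell\le4n$ and $\ell\ge1$ proves the bound on $b_k^2$.

Let $u=\sqrt{2\lambda}$. Shift the normal density and expand $e^{uZ}$. The series is dominated by $e^{u|Z|}$ and its odd terms integrate to zero, so

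$$e^{-\omega^2/2}\cos\omega u=E\cos\omega(Z+u)=e^{-\lambda}E[e^{uZ}\cos\omega Z]=e^{-\lambda}\sum_{k\ge0}\frac{(2\lambda)^k}{(2k)!}E[Z^{2k}\cos\omega Z].$$

Since $EZ^{2k}=(2k)!/(2^kk!)$, this says that $E\,c_N=\cos\omega u$. As $c_0=1$,

$$\lambda\,E\,b_N=\sum_{k\ge0}e^{-\lambda}\frac{\lambda^{k+1}}{(k+1)!}\,\frac{1-c_{k+1}}{\omega^2}=\frac{1-\cos\omega u}{\omega^2}\in\left[0,\frac4\ell\right].\qquad\blacksquare$$

**Proposition 1 (Upper risk bound).** For all $n,d\ge1$, $q\in[1/2,1]$, and $P\in\mathcal M(d,q)$, we have $E_P(\hat\tau-\tau(P))^2\le170^2\,r$.

*Proof.* **1. Comparison with Poisson counts.** The number of records in arm $a$ is $\mathrm{Binomial}(n,1/2)$. Given that number, they are independent draws from $P_O(\cdot\mid A=a)$. Let $E_*$ denote expectation when the number is $\mathrm{Poisson}(n/2)$ instead, with the weights $b_k$ unchanged. For $0\le k\le n$,

$$\frac{\binom nk2^{-n}}{e^{-n/2}(n/2)^k/k!}=e^{n/2}2^{-n}\prod_{i=0}^{k-1}\left(2-\frac{2i}n\right)\le2 .\tag{3}$$

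Indeed, drop the factors below one and compare with an integral. The logarithm of the product is then at most $\log2+\int_0^{n/2}\log(2-2t/n)\,dt=\log2+n\log2-n/2$. It follows that

$$E(V_a-v)^2\le2E_*(V_a-v)^2.$$

**2. One cell.** Under $E_*$ the cells are independent. Fix one and drop its index. Then $M\sim\mathrm{Poisson}(\nu)$ is independent of $(N,\bar Y)$, $N\sim\mathrm{Poisson}(\lambda)$, and $N\bar Y$ is $\mathrm{Binomial}(N,\mu)$ given $N$.

Let $G=M\bar Y(1-b_N)$. Because $1-b_0=0$, we have $E_*G=\nu\mu(1-E_*b_N)$. Lemma 1 and (1) give

$$|E_*G-\nu\mu|\le 8\delta/\ell .\tag{4}$$

Shifting the Poisson series gives $E_*(N+1)^{-1}\le1/\lambda$ and $E_*(N+1)^{-2}\le2E_*\{(N+1)(N+2)\}^{-1}\le2/\lambda^2$. Also $E_*[(\bar Y-\mu)^2\mid N]\le1/(N+1)$, including when $N=0$. Therefore

$$E_*(M\bar Y-\nu\mu)^2=\nu E_*\bar Y^2+\nu^2E_*(\bar Y-\mu)^2\le\nu+\frac{\nu^2}\lambda\le2\nu,$$

$$E_*(M\bar Yb_N)^2\le(\nu+\nu^2)E_*b_N^2\le\frac{32\sqrt n}\ell\left(\frac\nu\lambda+\frac{2\nu^2}{\lambda^2}\right)\le\frac{192\,\delta\sqrt n}\ell .$$

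Combining these bounds,

$$\mathrm{Var}_*G\le E_*(G-\nu\mu)^2\le4\nu+384\,\delta\sqrt n/\ell .\tag{5}$$

**3. Summation.** Put $D=\delta d/\ell$. Sum (4) and (5) over the cells and use $4\sum_j\nu_j\le n$:

$$E_*(V_a-v)^2\le(16D)^2+n+768D\sqrt n\le(16D+24\sqrt n)^2 .$$

Let $\|\cdot\|$ be the $L^2$ norm in the original experiment. Step 1 gives $\|V_a-v\|\le23D+34\sqrt n$.

**4. Projection.** Replacing $[0,K_a]$ by $[0,EK_a]$ moves the projection of $V_a$ by at most $|K_a-EK_a|$. By (1), the latter interval contains $v$ and has length at most $\delta n$. Thus

$$|\widetilde V_a-v|\le|K_a-EK_a|+\min\{\delta n,|V_a-v|\}.$$

The binomial counts $U_a$ and $K_a$ have standard deviation at most $\sqrt n/2$, and $\min\{\delta n,D\}=ng$. By (2),

$$\left\|U_a+\widetilde V_a-\tfrac n2EY(a)\right\|\le35\sqrt n+23ng.$$

Add the bounds for the two arms and multiply by $2/n$. Projection onto $[-1,1]$ cannot increase the error, so $\|\hat\tau-\tau(P)\|\le140/\sqrt n+92g\le170\sqrt r$. $\blacksquare$

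## B Normalized priors and the lower bound

Let

$$\psi(t)=\frac3{2\pi}\left(\frac{\sin t}t\right)^4 .$$

This entire function is a probability density on $\mathbb R$ with second moment $3/4$.

**Lemma 2 (Oscillatory integrals).**

(i) Let $y\ge1$. Suppose $F$ is holomorphic near the strip $0\le\operatorname{Im}\zeta\le y$, satisfies $|F|\le B$ on the strip, and is real on $\mathbb R$. Then
$$\left|\int_{\mathbb R}F(t)\,\psi(t)\cos5t\,dt\right|\le Be^{-y}.$$

(ii) We have
$$\int_{\mathbb R}\psi(t)\cos5t\,dt=0,\qquad \kappa:=\int_{\mathbb R}\frac{\psi(t)\cos5t}{1+t^2}\,dt=\tfrac32e^{-5}\sinh^4(1)\in(0,1).$$

*Proof.* Write $\cos5t=\operatorname{Re}e^{5it}$. In the upper half-plane $|\sin\zeta|\le e^{\operatorname{Im}\zeta}$, so

$$|\psi(\zeta)e^{5i\zeta}|\le\frac3{2\pi}\,e^{-\operatorname{Im}\zeta}\,|\zeta|^{-4}.$$

For (i), this decay lets us move the line of integration to $\operatorname{Im}\zeta=y$. The claim follows from $\int(t^2+y^2)^{-2}dt\le\pi/2$. For (ii), close the contour in the upper half-plane. The first integrand has no pole. The second has a simple pole at $i$, which contributes $\pi e^{-5}\psi(i)$. $\blacksquare$

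**Proposition 2 (Close mixtures with separated effects).** Let $n,d\ge1$, $q\in[1/2,1]$, and $0<\varepsilon\le1/12$. There are priors $\Pi_+,\Pi_-$ on $\mathcal M(d,q)$ whose mixtures $\mathbb P_\pm=\int P_O^{\otimes n}\,\Pi_\pm(dP)$ satisfy $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le10\varepsilon$, and

$$\Pi_\sigma\left\{\sigma\tau(P)\ge\tfrac12\kappa\varepsilon^2\sqrt r\right\}\ge1-\varepsilon,\qquad\sigma=\pm1 .$$

*Proof.* **1. The priors.** Set

$$\gamma=\frac\varepsilon{\sqrt n},\qquad h=\frac{\varepsilon^2}{n\ell},\qquad m=\lceil\min\{d,n\ell\}\rceil-1 .$$

Then $0\le m\le d-1$, $m\le n\ell$, and

$$mh\le\varepsilon^2,\qquad h\le\gamma^2\le\gamma/4,\qquad \delta mh\ge\varepsilon^2g-h .\tag{6}$$

Given signs $z_0,\dots,z_m$ and real numbers $\xi_1,\dots,\xi_m$, define a law of $(X,R,W)$, with $W\in\{-1,1\}$, as follows. The variables $R$ and $W$ are independent given $X$, and

| Label | Probability | $P(R=1\mid X)$ | $E[W\mid X]$ |
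|---|---|---|---|
| $0$ | $1/J$ | $1$ | $z_0\gamma$ |
| $1\le j\le m$ | $h(1+\xi_j^2+\delta)/J$ | $\dfrac{1+\xi_j^2}{1+\xi_j^2+\delta}$ | $\dfrac{z_j}{1+\xi_j^2}$ |

where $J=1+h\sum_{j=1}^m(1+\xi_j^2+\delta)$.

Let $A$ be an independent fair coin. Put $S(0)=S(1)=0$, $Y(1)=(1+W)/2$, $Y(0)=(1-W)/2$, and $(S,Y)=(S(A),Y(A))$. Every arrival probability is at least $1/(1+\delta)\ge q$. The resulting law $P$ therefore lies in $\mathcal M(d,q)$, and $\tau(P)=E_PW$.

Under $\Pi_\sigma$, set $z_0=\sigma$ and draw the pairs $(\xi_j,z_j)$ independently with density

$$\psi(t)\,\frac{1+\sigma z\cos5t}2,\qquad(t,z)\in\mathbb R\times\{-1,1\}.$$

**2. Separation.** From the table,

$$\sigma J\tau(P)=\gamma+\sigma h\sum_{j=1}^mz_j\left(1+\frac\delta{1+\xi_j^2}\right).$$

By Lemma 2(ii), its mean under $\Pi_\sigma$ is $\gamma+\kappa\delta mh$. Its variance is at most $\frac94mh^2\le\frac94\varepsilon^2\gamma^2$. By Chebyshev's inequality, it falls more than $\gamma/2$ below its mean with probability at most $9\varepsilon^2$.

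Also $E(J-1)=mh(\frac74+\delta)\le3\varepsilon^2$, so $J>2$ has probability at most $3\varepsilon^2$. Outside an event of probability at most $12\varepsilon^2\le\varepsilon$, (6) therefore gives

$$\sigma\tau(P)\ge\frac\gamma4+\frac{\kappa\delta mh}2\ge\frac\gamma8+\frac{\kappa\varepsilon^2g}2\ge\frac{\kappa\varepsilon^2}2\left(\frac1{\sqrt n}+g\right)\ge\frac{\kappa\varepsilon^2}2\sqrt r .$$

**3. Closeness.** The record $O$ is a fixed function of $(X,RW)$ and the independent coin $A$. It suffices to compare the mixtures of $Q^{\otimes n}$, where $Q$ is the law of $(X,RW)$:

$$JQ(0,\pm1)=\frac{1\pm z_0\gamma}2,\qquad JQ(j,\pm1)=\frac{h(1+\xi_j^2\pm z_j)}2,\qquad JQ(j,0)=h\delta\quad(1\le j\le m).$$

Fix a sample event $\mathcal E$. We pass from $\Pi_-$ to $\Pi_+$ by switching the prior at one label at a time. At each switch we condition on the variables of all other labels and bound the change in the probability of $\mathcal E$.

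*Label $0$.* Flipping $z_0$ changes $Q$ by squared Hellinger distance $H^2=\frac2J(1-\sqrt{1-\gamma^2})\le2\gamma^2$. The total variation between the $n$-fold products is at most $\sqrt n\,H$ [Tsybakov, 2009, Section 2.4]. The change is thus at most $2\varepsilon$.

*Label $j\ge1$.* Fix $z_j=z$, and write $Q_t$ for $Q$ at $\xi_j=t$. Then

$$Q_t=\frac{Q_0+ut^2\Upsilon}{1+ut^2},$$

where $\Upsilon$ is uniform on the two points $(j,\pm1)$ and $u\in(0,h]$ is the value of $h/J$ at $t=0$.

Let $y=\ell/(2\varepsilon)$, so that $hy^2=\ell/(4n)\le1/2$. For complex $\zeta$ with $|\operatorname{Im}\zeta|\le y$, we have $\operatorname{Re}(1+u\zeta^2)\ge1/2$, and hence

$$\sum_o|Q_\zeta(o)|\le\frac{1+u|\zeta|^2}{\operatorname{Re}(1+u\zeta^2)}=1+\frac{2u(\operatorname{Im}\zeta)^2}{\operatorname{Re}(1+u\zeta^2)}\le1+\frac\ell n .$$

The rational function $F_z(\zeta)=\sum_{(o_1,\dots,o_n)\in\mathcal E}\prod_{k=1}^nQ_\zeta(o_k)$ therefore has no pole on this strip and is bounded there by $(1+\ell/n)^n\le e^\ell$. For real $t$ it equals $Q_t^{\otimes n}(\mathcal E)$. By Lemma 2(i), the switch at label $j$ changes the probability of $\mathcal E$ by

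$$\left|\int_{\mathbb R}\{F_1(t)-F_{-1}(t)\}\,\psi(t)\cos5t\,dt\right|\le2e^{\ell-y}.$$

Since $m\le n\ell\le e^{2\ell}$ and $y\ge6\ell$, these $m$ switches contribute at most $2e^{3\ell-y}\le2e^{-y/2}\le4/y\le8\varepsilon$. Together with label $0$, the total is at most $10\varepsilon$. $\blacksquare$

## C Testing reductions and proofs of the main results

*Proof of Theorems 1 and 2.* Fix $\alpha\in(0,1/2)$. Apply Proposition 2 with $\varepsilon=(1-2\alpha)/13$, and put $\Delta=\frac12\kappa\varepsilon^2\sqrt r$. If $I=[I_-,I_+]$ is honest, coverage and separation give

$$\mathbb P_+(I_+\ge\Delta)\ge1-\alpha-\varepsilon,\qquad \mathbb P_-(I_-\le-\Delta)\ge1-\alpha-\varepsilon .$$

Transferring the second event to $\mathbb P_+$ costs at most $10\varepsilon$. Hence

$$\mathbb P_+\{\mathrm{length}(I)\ge2\Delta\}\ge1-2\alpha-12\varepsilon=\varepsilon .$$

The worst-law expected length is at least the expected length under $\mathbb P_+$, so $L^*_{n,d,q,\alpha}\ge\kappa\varepsilon^3\sqrt r$.

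Next, let $T$ be any estimator, with worst-law risk $\rho$. By Markov's inequality, the interval $[T-\sqrt{\rho/\alpha},\,T+\sqrt{\rho/\alpha}]\cap[-1,1]$ is honest. Taking the infimum over $T$ and using Proposition 1,

$$\kappa\left(\frac{1-2\alpha}{13}\right)^3\sqrt r\ \le\ L^*_{n,d,q,\alpha}\ \le\ 2\sqrt{\frac{R^*_{n,d,q}}\alpha}\ \le\ 340\sqrt{\frac r\alpha}.$$

This chain gives the bounds of Theorem 2, and its case $\alpha=1/4$ gives those of Theorem 1. The attainment statements follow from Proposition 1 and the same use of Markov's inequality with $T=\hat\tau$. $\blacksquare$

## D Verification note

The proofs above use no result of CausalSmith [2026]. Unlike the proofs in that paper, they have not been machine-checked.
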